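# On Learning Width-2 Branching Programs: Linear Hypothesis Width Is Optimal Under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ergün, Kumar and Rubinfeld showed that width-2 branching programs which read $l$ variables once, in a fixed order, can be PAC-learned by programs of width $2l$ that read the variables in the same way. We determine how far this width can be reduced. We first give a distribution-free algorithm that achieves width $w$ in time $l^{O(l/w)}$. Thus width $\epsilon l$ is achievable in polynomial time for every constant $\epsilon>0$. We then show that, under the randomized exponential time hypothesis, width $\epsilon l$ requires time $l^{\Omega(1/(\epsilon\log(1/\epsilon)))}$ for every small constant $\epsilon$. Under this assumption, no polynomial-time algorithm achieves width $o(l)$, even if it needs only a constant advantage over guessing. Finally, we obtain the same bounds for two-state automata, with the alphabet size in place of $l$.

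## 1 Introduction

An algorithm that learns a finite automaton often returns an automaton much larger than its target. It is natural to ask how much of this growth is forced by the requirement of efficiency.

We consider this question for the branching programs of Ergün, Kumar and Rubinfeld [7]. A *width-$w$ branching program* ($w$-BP) reads the bits $x_1,\dots,x_l$ once, in this order, and has $w$ nodes in each layer. Throughout the paper, both targets and hypotheses are of this form. Two algorithms for learning 2-BPs are given in [7]. One works under every distribution and returns a program of width at most $2l$. The other returns a 2-BP, but needs the uniform distribution. Whether width 2 can be achieved under every distribution is left open there.

We show that the first algorithm can be improved by any constant factor and, under a standard assumption, by no more. On the positive side, we learn 2-BPs with hypotheses of width $\epsilon l$ in time $l^{O(1/\epsilon)}$ (Theorem 4). On the negative side, we assume that randomized algorithms for 3-SAT need exponential time. We then prove that, for small constant $\epsilon$, the exponent $1/\epsilon$ is optimal up to a factor $O(\log(1/\epsilon))$ (Theorem 14). So polynomial time suffices for every width $\Omega(l)$ and for no width $o(l)$ (Corollary 15). In particular, proper learning in this model is impossible under the assumption.

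The algorithm of [7] spends a pair of tracks on every stage at which the two tracks of the target might merge. A learner can save width by letting several such stages share a pair of tracks, or by deciding that a stage does not merge. Our algorithm shows that one of these steps is always available. Our reduction produces examples on which only a constant number of stages can share, and almost no stage can be dismissed. We then prove that an arbitrary program has no other way to save width.

## 2 Related Work

Bshouty, Tamon and Wilson [2] proved that strict width-2 branching programs are properly learnable under every distribution. Their programs may read variables repeatedly and in any order. Their result therefore answers the question of [7] for a larger class of hypotheses, and gives no bound on the width needed in the original model.

Finding a small automaton consistent with a sample is hard in general. Pitt and Warmuth [13] rule out any polynomial approximation unless $P=NP$. Chalermsook, Laekhanukit and Nanongkai [4] obtain nearly optimal hardness as a function of the sample size, both for automata and for ordered decision diagrams. These results do not restrict the target to two states or to width 2. For two states and an unbounded alphabet, exact consistency is *NP*-hard, by a result of Angluin reported in [13]. We know of no earlier lower bound that matches the width $O(l)$ of [7], and of no earlier algorithm that achieves width $\epsilon l$.

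Several of our tools come from other settings. Hiding a bit by adding a random element of a polynomial ideal is due to Fellows and Koblitz [8]. The functionals in Section 5.2 are the *designs* of Nullstellensatz proof complexity [3]. Claim 7 is a version of the fact that pseudo-moments of an unsatisfiable system have large rank, which is used by Khot and Saket [12] and by Guruswami, Ren and Tang [9]. Hosseini, Lovett and Yaroslavtsev [10] use additive shares and Chang's lemma [5] to show that algorithms with little memory behave like linear sketches, and Section 5.4 follows this idea. We prove the versions of these facts that we need.

## 3 Definitions

A $w$-BP of length $l$ has layers $0,\dots,l$, each with $w$ nodes, and a start node in layer 0. Stage $j$ sends each node of layer $j-1$ to a node of layer $j$ that depends on $x_j$. Each node of layer $l$ is accepting or rejecting. Unused nodes are allowed. We write $\log$ for the logarithm to base 2.

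The *advantage* of a program on a distribution of labeled examples is its probability of agreeing with the label, minus $1/2$. An *$(\epsilon,\gamma)$-learner* receives examples drawn from an arbitrary distribution and labeled by a 2-BP of length $l$. For all sufficiently large $l$, with probability at least $2/3$, it outputs a program of width at most $\epsilon l$ and advantage at least $\gamma$.

The *randomized exponential time hypothesis* (rETH; see [11], [6]) asserts that, for some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT on $t$ variables in time $O(2^{\delta_0t})$.

### 3.1 Two-State Automata

Write an input $x$ as the word $(1,x_1)\cdots(l,x_l)$. A 2-BP then becomes a two-state automaton over $2l$ letters. Conversely, a $w$-state automaton over these letters gives a $w$-BP. It is therefore enough to describe our algorithm for automata.

We name the two states 0 and 1, where 1 accepts. Constant functions can also be represented in this way. Each letter $\sigma$ acts on the state by a map $y\mapsto a_\sigma y+b_\sigma$ over $\mathbb F_2$. The letter is *merging* if $a_\sigma=0$. We begin every word with a new merging letter $\#$, for which $b_\#$ is the start state. The label of a word is then the sum of the $b_\sigma$ over the suffix that begins at its last merging letter.

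## 4 Learning with Smaller Width

In this section, we find a small automaton consistent with a sample $S$ that is labeled by a two-state automaton. Let $N$ be the number of letters, including $\#$, and let $X$ be the unknown set of merging letters.

### 4.1 The Algorithm

The algorithm keeps a set $C$ of candidates for $X$, with $\#\in C$. The *tail* of an example is the suffix that begins at its last letter from $C$, and this letter *owns* the example.

A set $G\subseteq C$ is *compatible* if there is a vector $b\in\mathbb F_2^N$ with the following property: every example owned by a letter of $G$ has label equal to the sum of $b$ over its tail. Compatibility depends on $C$, is inherited by subsets, and can be tested by solving a linear system.

Let $k$ be a positive integer such that $\theta=(k\ln N)/N\le 1/2$. One trial of the algorithm is shown in Figure 1. It tries to cover $C$ greedily by compatible sets. When it gets stuck, it discards a random uncovered candidate and starts the cover again.

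```
Share_tracks(S, k)
    C = the set of all letters
  start:
    U = C, and the list of groups is empty
    while U ≠ ∅ do
        G = a largest compatible subset of U of size at most k
        if |G| = k or |G| ≥ θ|U| then
            add G to the list and set U = U \ G
        else
            choose σ uniformly from U
            if σ = # then fail
            C = C \ {σ}
            goto start
    return the list
```

Figure 1: One Trial of the Learning Algorithm

### 4.2 Correctness of the Algorithm

We first check that each group needs only one pair of tracks.

**Claim 1** *A partition of $C$ into $g$ compatible sets yields an automaton with $2g$ states that is consistent with $S$.*

**Proof:** Let the sets be $G_1,\dots,G_g$, with vectors $b^1,\dots,b^g$. The states are pairs $(i,y)$ with $1\le i\le g$ and $y\in\mathbb F_2$, and those with $y=1$ accept. A letter $\sigma\in G_i$ sends every state to $(i,b^i_\sigma)$. A letter $\sigma\notin C$ sends $(i,y)$ to $(i,y+b^i_\sigma)$. The start state is the one entered on $\#$. On an example owned by a letter of $G_i$, the automaton computes the sum of $b^i$ over the tail, which is the label. □

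**Claim 2** *A trial returns a list with probability at least $N^{-2k}$. Any returned list has at most $2N/k+1$ groups.*

**Proof:** Suppose that $X\subseteq C$. If an example is owned by a letter of $X$, its tail begins at its last merging letter. Hence $X$ is compatible, by the vector $b$ of the target.

When the trial discards a letter, we have $|G|<k$, so $G$ is a largest compatible subset of $U$ of any size. Therefore $|X\cap U|\le|G|<\theta|U|$. The discarded letter thus lies outside $X$ with probability at least $1-\theta$. At most $N$ letters are discarded, so $X\subseteq C$ holds throughout with probability at least
$$(1-\theta)^N\ge e^{-2\theta N}=N^{-2k}.$$
In that event the trial cannot fail, since $\#\in X$.

A returned list has at most $N/k$ groups of size $k$. Every other group multiplies $|U|$ by at most $1-\theta$. There are at most $\lceil(\ln N)/\theta\rceil=\lceil N/k\rceil$ such groups. □

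**Lemma 3** *For $2\le w\le N$, a consistent automaton with at most $w$ states can be found in expected time $N^{O(N/w)}$ times a polynomial in the size of $S$.*

**Proof:** For $w\ge3$, take $k=\lceil4N/(w-2)\rceil=O(N/w)$. If $\theta\le1/2$, repeat the trial until it returns a list. Each trial solves $N^{O(k)}$ linear systems. By Claims 1 and 2, the expected number of trials is at most $N^{2k}$, and the automaton has at most $4N/k+2\le w$ states.

If $w=2$ or $\theta>1/2$, try every set $C\ni\#$ until $C$ itself is compatible. The choice $C=X$ succeeds, and Claim 1 gives two states. In both cases $2^N\le N^{O(N/w)}$. □

**Theorem 4** *For $2\le w\le l$, 2-BPs can be learned under every distribution by $w$-BPs, with error $\eta$ and confidence $1-\delta$, in time $l^{O(l/w)}\,\mathrm{poly}(1/\eta,\log(1/\delta))$.*

**Proof:** There are $2^{O(wl\log w)}$ programs of width $w$. By Occam's razor [1], it suffices to find one that is consistent with $O((wl\log w+\log(1/\delta))/\eta)$ examples. Apply Lemma 3 with $N=2l+1$. Stop each run at twice the bound on its expected time, and make $O(\log(2/\delta))$ runs. □

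## 5 The Lower Bound

In this section, we turn a 3-CNF formula $\varphi$ on $t$ variables into a distribution of labeled examples of length about $2^{t/\kappa}$, where $\kappa$ is a large constant. If $\varphi$ is satisfiable, a 2-BP computes all the labels. Otherwise, every $w$-BP has advantage $O(\kappa\log\kappa)\cdot w/l+o(1)$.

Most stages will be candidates for merging. A candidate merges only if the satisfying assignment lies in one of a few random subspaces of codimension $\Omega(t/(\kappa\log\kappa))$. Each merge therefore carries so much information that a constant number of them nearly determine the assignment. This is what allows a linear lower bound.

### 5.1 The Reduction

Fix an integer $\kappa\ge2$. By adding unused variables, assume that $t=\kappa\lambda$ for an integer $\lambda$. From now on $t$ is sufficiently large in terms of $\kappa$. Set
$$N=2^\lambda,\qquad m=\Big\lfloor\frac{\lambda}{280\log\kappa}\Big\rfloor,\qquad s=\Big\lceil\frac{14\lambda}{m}\Big\rceil,\qquad K=\Big\lceil\frac{4t}{m}\Big\rceil,\qquad T=5\lambda .$$
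Then $s=O(\log\kappa)$ and $K\le1250\,\kappa\log\kappa$. Since $m$ grows with $t$, we have
$$Ks(3s+1)+3\le m. \tag{1}$$

Let $R_d$ be the space of functions $\mathbb F_2^t\to\mathbb F_2$ of degree at most $d$. We write its elements as vectors of coefficients of multilinear monomials. For each clause of $\varphi$, its *clause polynomial* is the element of $R_3$ that equals 1 exactly where the clause is violated. Let $I_d\subseteq R_d$ be the span of the products $cp$, where $c$ is a clause polynomial and $p\in R_{d-3}$.

Put $P=R_{13m}$, $Q=R_{14m}$ and $n=\dim Q$. We have $\dim R_d\le(et/d)^d$, and this bound increases with $d$ for $d\le t$. Since $14m\le\lambda/(20\log\kappa)$,
$$\log n\le\frac{\lambda}{20\log\kappa}\log(20e\kappa\log\kappa)\le\frac\lambda2 .$$
Thus $n\le\sqrt N$.

A *flat* is an affine subspace of $\mathbb F_2^t$, possibly empty. For each $1\le r\le N$ and $1\le i\le s$, let $H_{r,i}$ be the common zero set of $m$ uniformly random affine functions, all chosen independently. A fixed flat of dimension $s$ is contained in $H_{r,i}$ with probability $2^{-m(s+1)}$. Define, over $\mathbb F_2$,
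$$e_r=\sum_{i=1}^s\mathbf 1_{H_{r,i}},\qquad g_r=1+e_r .$$
Both functions lie in $R_m$, and $e_rg_r=0$.

The flats are chosen once. An example from the distribution $\mathcal D$ is then generated as follows.

- Choose $r\in\{1,\dots,N\}$, $y\in\mathbb F_2$, $v\in I_{14m}$ and $p_1,\dots,p_T\in P$ uniformly and independently.
- Put $p=p_1+\dots+p_T$ and $q=g_rp+v+y$.
- Choose $q_1,\dots,q_T\in Q$ uniformly subject to $q_1+\dots+q_T=q$.
- Output the string $p_1\cdots p_T\,u_r\,q_1\cdots q_T$ with label $y$, where $u_r\in\{0,1\}^N$ is the $r$-th unit vector.

The length satisfies $N\le l\le N+2Tn\le2N$. We may assume that $\varphi$ has $O(t^3)$ clauses. An example can then be generated in time $N^{O(1)}$, with an exponent that does not depend on $\kappa$.

**Claim 5** *If $\varphi$ is satisfiable, some 2-BP computes the label of every example of $\mathcal D$. This program never changes its state on a 0.*

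**Proof:** Let $z$ satisfy $\varphi$. The program keeps one bit, initially 0. When it reads a 1 as the coefficient of a monomial, it adds the value of that monomial at $z$. When it reads a 1 at position $r$ of the middle block, it multiplies its bit by $g_r(z)$. Its final state is $g_r(z)p(z)+q(z)=v(z)+y=y$. □

In Sections 5.2–5.4, we assume that $\varphi$ is unsatisfiable.

### 5.2 Designs

A parity of the coefficients of a polynomial is a linear functional. We call a linear functional $\Lambda:R_D\to\mathbb F_2$ a *design* if it vanishes on $I_D$. Fix a design $\Lambda$, and call a polynomial $p$ *live* if $\Lambda(p)=1$.

The *center* of a live $p\in R_{D-1}$ is the point $\bar p=(\Lambda(pz_1),\dots,\Lambda(pz_t))$. By linearity,
$$\Lambda(pf)=f(\bar p)\quad\text{for every affine function } f. \tag{2}$$
In particular, if a live $p$ vanishes outside a hyperplane, then $\bar p$ lies in that hyperplane.

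Two polynomials are *separated* if, for some $i$, one vanishes outside $\{z_i=0\}$ and the other vanishes outside $\{z_i=1\}$. Multiples of separated polynomials are separated. Separated live polynomials have different centers.

**Claim 6** *A live $p$ with $\deg p+3\le D$ has two separated live multiples of degree at most $\deg p+3$.*

**Proof:** The point $\bar p$ violates some clause. Let $V$ index the variables of that clause, and put $f_i=z_i+\bar p_i$. The clause polynomial is $c=\prod_{i\in V}(1+f_i)$.

Expand this product. Since $\Lambda(pc)=0$ and $\Lambda(p)=1$, the polynomial $p\prod_{i\in V'}f_i$ is live for some nonempty $V'\subseteq V$. Choose $i\in V'$. By (2), $p(1+f_i)$ is also live. These two polynomials are separated by $z_i$. □

The next claim lets us make a live polynomial vanish on a given flat, unless that flat contains a certain flat of dimension $s$.

**Claim 7** *For every live $p$ with $\deg p+3s+1\le D$, there is a flat $A(p)$ of dimension $s$ with the following property. If a flat $H$ does not contain $A(p)$, then $p$ has a live multiple of degree at most $\deg p+3s+1$ that vanishes on $H$.*

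**Proof:** Apply Claim 6 to $p$, set one of the two multiples aside, and continue with the other. After $s$ applications we have live multiples $h_1,\dots,h_{s+1}$ of $p$, each of degree at most $\deg p+3s$. For each $j\le s$, some coordinate hyperplane contains $\bar h_{j+1},\dots,\bar h_{s+1}$ but not $\bar h_j$. So the centers are affinely independent. Let $A(p)$ be their affine hull.

If $A(p)\not\subseteq H$, then some $\bar h_j$ lies outside $H$. Take an affine function $f$ that vanishes on $H$ and has $f(\bar h_j)=1$. By (2), $h_jf$ is live. □

We refer to replacing $p$ by this multiple as *removing $H$ from $p$*. All choices in Claims 6 and 7 are made by some fixed rule.

### 5.3 Merging and Non-Merging Stages

Let $\beta$ be a design on $Q$ with $\beta(1)=1$. For each $r$, define a functional on $P$ by
$$\beta_r(p)=\beta(g_rp).$$
Every example satisfies $y=\beta_r(p)+\beta(q)$. A program could therefore predict the label by computing $\beta_r$ before the middle block and $\beta$ after it. We now establish two obstacles to doing this for many $r$.

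We say that *$r$ merges for $\beta$* if $\beta_r$ vanishes on $R_m$. The first obstacle is that few stages merge for any one design.

**Claim 8** *With probability $1-o(1)$ over the flats, the following holds. For every design $\beta$ on $Q$ with $\beta(1)=1$, fewer than $K$ indices merge for $\beta$.*

**Proof:** There are at most $2^{t(s+1)}$ flats of dimension $s$. Since $Ns\le2^{m(s+1)/2}$ and $mK\ge4t$, the probability that one of them is contained in $K$ of the $H_{r,i}$ is at most
$$2^{t(s+1)}(Ns)^K2^{-m(s+1)K}\le2^{(s+1)(t-mK/2)}\le2^{-t}.$$
Assume that this does not happen.

Fix $\beta$ and any $K$ indices, and consider their $Ks$ flats. Start with the live polynomial $p=1$. As long as one of these flats has not yet been removed and does not contain the current $A(p)$, remove it from $p$. There are at most $Ks$ removals, so $\deg p\le m$ throughout, by (1).

At the end, each of the $Ks$ flats either has been removed or contains $A(p)$. Fewer than $K$ of them contain $A(p)$. Hence, for one of our indices $r$, all of $H_{r,1},\dots,H_{r,s}$ have been removed. Then $e_rp=0$, so $\beta_r(p)=\beta(p)=1$. This $r$ does not merge for $\beta$. □

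To treat the other indices, let $B_r$ be the set of designs $\alpha$ on $P$ such that

- $\alpha$ does not vanish on $R_m$, and
- $\alpha(e_rp)=0$ for every $p\in R_{12m}$.

Since $g_rI_{13m}\subseteq I_{14m}$ and $g_re_r=0$, we have
$$\beta_r\in B_r\quad\text{whenever $r$ does not merge for }\beta. \tag{3}$$

**Claim 9** *For each fixed functional $\alpha$ on $P$ and each $r$, the probability that $\alpha\in B_r$ is at most $2s^2\,2^{-ms}$.*

**Proof:** We may assume that $\alpha$ is a design with a live polynomial in $R_m$. Apply Claim 6 along a complete binary tree of depth $3m+1$. This gives a family of $2^{3m+1}$ pairwise separated live polynomials of degree at most $10m+3$.

First consider one random flat $H$, defined by $f_1,\dots,f_m$. In step $j$, multiply each member of the family by $1+f_j$, and keep the products that are live. By (2), a member survives exactly when $f_j$ vanishes at its current center. These centers are distinct and do not depend on $f_j$. Given the earlier steps, the survival events therefore have probability $1/2$ and are pairwise independent.

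By Chebyshev's inequality, a family of size $Y$ keeps fewer than $Y/4$ members with probability at most $4/Y$. The probability that this happens in some step is at most
$$\sum_{j=1}^m\frac{4^j}{2^{3m+1}}\le2^{-m}.$$
Say that $H$ is *hit* if some member survives all $m$ steps. A survivor is live, has degree at most $11m+3$, and vanishes outside $H$. The flats $H_{r,1},\dots,H_{r,s}$ are independent, so the probability that none is hit is at most $2^{-ms}$.

Next fix $i$, and condition on functions defining $H_{r,i}$ for which it is hit. Take the first survivor, and try to remove the other $s-1$ flats from it in order. At each attempt, the current polynomial $p$ is independent of the next flat. That flat therefore contains $A(p)$ with probability at most $2^{-ms}$. Summing over $i$ and over the attempts, the probability that any attempt fails is at most $s^2\,2^{-ms}$.

Outside these two bad events, we obtain a live $p$ that vanishes outside one of the $s$ flats and on each of the others. By (1), $\deg p\le12m$. Since $e_rp=p$, we have $\alpha(e_rp)=1$, and so $\alpha\notin B_r$. □

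A program must read $p$ before it knows $r$. The second obstacle is that $O(\log N)$ parities of $p$, together with all their linear combinations, serve very few indices.

**Claim 10** *With probability $1-o(1)$ over the flats, every space $W$ of functionals on $P$ with $\dim W\le12\lambda$ meets fewer than $24n\lambda$ of the sets $B_1,\dots,B_N$.*

**Proof:** Fix $W$. The events $W\cap B_r\ne\emptyset$ are independent for different $r$. By Claim 9 and $ms\ge14\lambda$, each has probability at most
$$2^{12\lambda}\cdot2s^2\,2^{-14\lambda}\le\frac1{2N}.$$
The probability that $J=24n\lambda$ of them occur is at most $N^J(2N)^{-J}=2^{-24n\lambda}$. There are at most $2^{12n\lambda}$ choices of $W$. □

### 5.4 Arbitrary Programs

We now show that the two obstacles apply to every program. Fix a $w$-BP $M$ of length $l$, with $w\le N$. For a functional $\alpha$, write $\chi_\alpha(p)=(-1)^{\alpha(p)}$.

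We begin with the last part of the input. Let $a$ be a node in the layer just after the middle block. Let $F_a(q)$ be the expectation of $(-1)^{\text{output}}$ when $M$ starts at $a$ and reads uniform $q_1,\dots,q_T$ with sum $q$. Write its Fourier expansion as $F_a=\sum_\beta\widehat F_a(\beta)\chi_\beta$. All coefficients have absolute value at most 1.

**Claim 11** *There is a set $L$ of at most $2w$ functionals on $Q$ such that $\sum_{\beta\notin L}|\widehat F_a(\beta)|\le2/N$ for every $a$.*

**Proof:** Let $M_j(q_j)$ be the $w\times w$ transition matrix of the stages that read $q_j$. It has exactly one 1 in each row. Put $\widehat M_j(\beta)=E[M_j(q)\chi_\beta(q)]$ for uniform $q\in Q$, and let
$$\mu(\beta)=\frac1T\sum_{j=1}^T\|\widehat M_j(\beta)\|^2,$$
where the norm is the Frobenius norm. Parseval's identity gives $\sum_\beta\mu(\beta)=w$. Hence $L=\{\beta:\mu(\beta)\ge1/2\}$ has at most $2w$ elements.

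Let $\vec o\in\{1,-1\}^w$ record the outputs of the last layer. Then $\widehat F_a(\beta)$ is entry $a$ of $\widehat M_1(\beta)\cdots\widehat M_T(\beta)\,\vec o$. By the inequality of arithmetic and geometric means,
$$|\widehat F_a(\beta)|\le\sqrt w\prod_j\|\widehat M_j(\beta)\|\le\sqrt w\,\mu(\beta)^{T/2}.$$
For $\beta\notin L$, this is at most $\sqrt w\,\mu(\beta)2^{1-T/2}$. The sum over these $\beta$ is at most $2w^{3/2}N^{-5/2}\le2/N$. □

We turn to the first part of the input. The *trace* $\tau=(\tau_0,\dots,\tau_T)$ lists the start node and the nodes reached after each of $p_1,\dots,p_T$.

**Claim 12** *With probability at least $1-T/N$, the trace $\tau$ has the following property. There are spaces $W_1,\dots,W_T$ of functionals on $P$, each of dimension at most $12\lambda$, such that $|E[\chi_\alpha(p)\mid\tau]|\le2^{-T}$ for all $\alpha\notin W_1\cup\dots\cup W_T$.*

**Proof:** Let $S_j\subseteq P$ be the set of values of $p_j$ that lead from $\tau_{j-1}$ to $\tau_j$. Given $\tau$, the $p_j$ are independent and uniform on the $S_j$. Given $\tau_{j-1}$, there are at most $w$ possible sets $S_j$, and each occurs with probability equal to its density. Thus, except with probability $Tw/N^2\le T/N$, every $S_j$ has density at least $N^{-2}$. Assume that this is so.

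Let $W_j$ be the span of the $\alpha$ with $|E_{S_j}\chi_\alpha|\ge1/2$. Choose a basis $\alpha_1,\dots,\alpha_d$ among these functionals. Choose signs so that $Z=\sum_i\pm\chi_{\alpha_i}$ has mean at least $d/2$ on $S_j$. Under the uniform distribution on $P$, the terms of $Z$ are independent uniform signs. By Jensen's inequality,
$$e^{d/4}\le E_{S_j}\,e^{Z/2}\le N^2E_P\,e^{Z/2}=N^2\cosh(1/2)^d\le N^2e^{d/8}.$$
Hence $d\le16\ln N\le12\lambda$. The claim follows from $E[\chi_\alpha(p)\mid\tau]=\prod_jE_{S_j}\chi_\alpha$. □

Combining the claims gives the bound on the advantage.

**Lemma 13** *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ over the flats, for every $w$, every $w$-BP has advantage at most $2500\,\kappa\log\kappa\cdot w/l+o(1)$ on $\mathcal D$. The $o(1)$ terms depend only on $\kappa$ and $t$.*

**Proof:** Assume the conclusions of Claims 8 and 10. The bound is trivial for $w>N$, so let $M$ be as above. Fix a trace $\tau$ with the property in Claim 12. Call $r$ *exceptional* if either

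- $r$ merges for some design $\beta\in L$ with $\beta(1)=1$, or
- $B_r$ meets one of $W_1,\dots,W_T$.

There are at most $2wK+24Tn\lambda$ exceptional indices.

Fix an index $r$ that is not exceptional. The pair $(\tau,r)$ determines the node $a$ reached after the middle block. Therefore
$$E\big[(-1)^{M(x)+y}\mid\tau,r\big]=\sum_\beta\widehat F_a(\beta)\,E\big[(-1)^y\chi_\beta(g_rp+v+y)\mid\tau,r\big].$$
Averaging over $v$ cancels the term of $\beta$ unless $\beta$ is a design. Averaging over $y$ cancels it unless $\beta(1)=1$. Each remaining term equals $\widehat F_a(\beta)\,E[\chi_{\beta_r}(p)\mid\tau]$.

For a remaining $\beta\in L$, we have $\beta_r\in B_r$ by (3). So $\beta_r$ lies in no $W_j$, and its term has absolute value at most $2^{-T}$. Claim 11 bounds the terms outside $L$. The whole sum thus has absolute value at most $2w2^{-T}+2/N\le4/N$.

The index $r$ is uniform and independent of $\tau$. It follows that
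$$E\big[(-1)^{M(x)+y}\big]\le\frac{2wK+24Tn\lambda+T+4}{N}=\frac{2wK}{N}+O\Big(\frac{\lambda^2}{\sqrt N}\Big).$$
The advantage is half of the left side. To finish, use $N\ge l/2$ and $K\le1250\,\kappa\log\kappa$. □

### 5.5 Required Running Time

**Theorem 14** *Assume rETH. There are constants $c>0$ and $\rho_0$ such that, for all constants $\epsilon,\gamma\in(0,1/2)$ with $\rho=\gamma/\epsilon\ge\rho_0$, no $(\epsilon,\gamma)$-learner runs in time $O(l^{\,c\rho/\log\rho})$.*

**Proof:** Suppose that an $(\epsilon,\gamma)$-learner runs in time $O(l^a)$. Let $\kappa$ be the largest integer with $2500\,\kappa\log\kappa\le\rho/4$. For large $\rho$ we have $\kappa\ge2$ and $\kappa=\Theta(\rho/\log\rho)$.

Given $\varphi$, choose the flats and run the learner on $\mathcal D$. Reject if it exceeds its time bound or does not return a program of width at most $\epsilon l$. Otherwise, use $O(1/\gamma^2)$ fresh examples to estimate the advantage of its program to within $\gamma/8$, with probability at least $0.99$. Accept if the estimate is at least $3\gamma/4$.

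If $\varphi$ is satisfiable, the examples are labeled by a 2-BP, by Claim 5. We then accept with probability at least $0.66$. If $\varphi$ is unsatisfiable, Lemma 13 shows that, with probability $1-o(1)$, every program of width at most $\epsilon l$ has advantage at most $\gamma/4+o(1)$. We then accept with probability at most $0.01+o(1)$. A constant number of repetitions decides 3-SAT with bounded error.

The running time is $O(N^{a+a_0})=O(2^{(a+a_0)t/\kappa})$ for an absolute constant $a_0$. By rETH, $a+a_0>\delta_0\kappa$. For sufficiently large $\rho_0$, this gives $a>\delta_0\kappa/2=\Omega(\rho/\log\rho)$. □

**Corollary 15** *For every constant $\epsilon>0$, 2-BPs can be learned in polynomial time, under every distribution, by programs of width at most $\max(2,\epsilon l)$. Assuming rETH, no polynomial-time distribution-free algorithm achieves width $o(l)$ with any constant advantage $\gamma>0$.*

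**Proof:** The first statement follows from Theorem 4. An algorithm as in the second statement would be an $(\epsilon,\gamma)$-learner for every $\epsilon>0$, with an exponent that does not depend on $\epsilon$. This contradicts Theorem 14. □

Theorem 4 also indicates why we use a quantitative assumption. Width $l/\log\log l$ is achievable in time $l^{O(\log\log l)}$, so one should not expect *NP*-hardness at this scale.

### 5.6 Larger Alphabet Size

The same threshold holds for ordinary two-state automata, measured against the size of the alphabet $\Sigma$.

**Theorem 16** *Let $\epsilon\in(0,1)$ be a constant. Given a sample consistent with a two-state automaton over $\Sigma$, a consistent automaton with at most $\max(2,\epsilon|\Sigma|)$ states can be found in expected time $|\Sigma|^{O(1/\epsilon)}$ times a fixed polynomial in the sample size. Assuming rETH, the exponent of $|\Sigma|$ in any such bound is $\Omega(1/(\epsilon\log(1/\epsilon)))$ as $\epsilon\to0$, and no randomized polynomial-time algorithm achieves $o(|\Sigma|)$ states.*

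**Proof:** The upper bound is Lemma 3. For the lower bound, take $\Sigma=\{1,\dots,l\}$, and replace each string of $\mathcal D$ by the increasing list of the positions of its 1s. The program of Claim 5 ignores 0s, so it becomes a two-state automaton. Conversely, a $w$-state automaton over $\Sigma$ gives a $w$-BP that ignores 0s and makes the same predictions.

By Occam's razor, an automaton with at most $l$ states that is consistent with $O(l^2\log l)$ examples has advantage at least $1/4$ with high probability. An algorithm for the consistency problem can therefore replace the learner in the proof of Theorem 14, with $\gamma=1/4$. The sample size adds only a constant, independent of $\epsilon$, to the exponent. □

### 5.7 Open Questions

Our exponents for width $\epsilon l$ differ by a factor of $\log(1/\epsilon)$. Which of them is correct? Can the lower bound of Corollary 15 be based on the hardness of $W[1]$ instead of rETH? Our proof also uses the fact that the hypothesis reads $p$ before $r$. Is linear width still necessary when the hypothesis reads each variable once, but in an order chosen by the learner?
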